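# The cost of the symmetry condition in sequential-proposal No-U-Turn samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential-proposal No-U-Turn samplers of Park and Atchadé extend a leapfrog trajectory in one direction, look for a U-turn at scheduled checkpoints, and propose the endpoint if a symmetry condition holds. We study how much the choice of checkpoints can achieve. In one dimension, the recommended doubling schedule rejects every trajectory that ends in a U-turn after the first checkpoint. As a result, the sampler spNUTS1 is reducible on the standard normal distribution when the step size is at most one and the length cap covers half a period.

We then consider spNUTS1 on normal targets with covariance $\mathrm{diag}(\kappa,1,\dots,1)$ in a fixed dimension $d\ge2$, with identity velocity covariance, a fixed step size at most one, and a zero or uniform cosine threshold. Every deterministic schedule needs at least order $\kappa/\log\kappa$ gradient evaluations per relaxation time along some sequence $\kappa\to\infty$. This bound is sharp up to the logarithm. We construct a randomized schedule, not depending on $\kappa$, that needs only order $\sqrt\kappa$, and we show that no schedule has a smaller order.

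## 1 Introduction

Hamiltonian Monte Carlo (HMC) draws samples from a density $\bar\pi(x)\propto e^{-U(x)}$ on $\mathbb R^d$ by following approximate trajectories of the Hamiltonian $H(x,v)=U(x)+\|v\|^2/2$. Its efficiency depends on the lengths of these trajectories. For a normal target with condition number $\kappa$, short trajectories lead to a cost of order $\kappa$, while long trajectories of suitable random lengths reduce this to about $\sqrt\kappa$ (Bou-Rabee and Sanz-Serna, 2017; Apers et al., 2024).

The No-U-Turn sampler (NUTS) of Hoffman and Gelman (2014) chooses the length automatically. It grows a trajectory in both directions and selects one of its points. Its ergodicity was studied by Durmus et al. (2023), and quantitative results were obtained by Bou-Rabee and Oberdörster (2024), Oberdörster (2025), Gruffaz et al. (2026) and Balasubramanian (2026). Other methods stop a forward trajectory adaptively and then examine the reversed trajectory to restore detailed balance (Nishimura and Dunson, 2016; Bou-Rabee et al., 2024; Modi, 2024). The last two of these papers note that a proposal is lost when the reversed trajectory stops too soon.

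Park and Atchadé (2019) proposed two samplers, spNUTS1 and spNUTS2, which move to the endpoint of a forward trajectory. U-turns are tested at checkpoints $b_1<b_2<\cdots$, and a symmetry condition requires that the reversed trajectory would not have stopped earlier. Their cost estimates are inversely proportional to the probability $\tilde a$ that this condition holds. They recommend $b_j=2^{j-1}$ as a choice that can make $\tilde a$ large in practice. We know of no previous bounds on $\tilde a$ or on the convergence rates of these samplers.

We measure efficiency as follows. For one iteration $X\to X'$ started from $\bar\pi$, let

$$
\mathcal E(f)=\tfrac12\,\mathbb E\{f(X')-f(X)\}^2,\qquad 
\mathrm{Gap}=\inf_f\frac{\mathcal E(f)}{\mathrm{Var}_{\bar\pi}(f)},\qquad 
W=\frac{\mathrm{Cost}}{\mathrm{Gap}},
$$

where Cost is the expected number of leapfrog jumps in the iteration. Thus $W$ counts gradient evaluations per relaxation time.

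In this paper, we first show that, under exact dynamics, doubling on the one dimensional normal distribution can attain the smallest value of $\tilde a$ possible for a given number of checkpoints. Our main results concern spNUTS1 on $\mathcal N(0,\mathrm{diag}(\kappa,1,\dots,1))$, in the setting stated in the abstract. Up to constants, they are as follows.

| Checkpoint schedule | Bound on $W$ |
|---|---|
| Doubling, with a cap of at least half the longest period | at least $\kappa/\log\kappa$ for every $\kappa\ge4$ |
| The same, at certain step sizes | at least $\kappa^{3/2}$ for large $\kappa$ |
| Any fixed deterministic schedule | at least $\kappa/\log\kappa$ along a sequence $\kappa\to\infty$ |
| Any schedule drawn independently of the state | at least $\sqrt\kappa$ |
| The randomized schedule of Algorithm 1 | at most $\sqrt\kappa$ for large $\kappa$ |

A single leapfrog jump per proposal already gives $W=\mathcal O(\kappa)$. In the worst case, therefore, no deterministic schedule gains more than a logarithm over the Metropolis adjusted Langevin algorithm (MALA), whereas randomization gives a quadratic improvement.

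The closest earlier results concern two other obstructions. Trajectories of a fixed length can resonate with the target, which motivates randomizing their lengths (Mackenzie, 1989) and leads to lower bounds for HMC (Lee et al., 2021). The NUTS can also stop too early on high dimensional normal targets with two scales (Oberdörster, 2025). In our examples, long trajectories are built with probability bounded away from zero, and the obstruction comes from the symmetry condition. Under doubling it persists when the step size is randomly perturbed.

Section 2 describes the algorithms, treats one dimensional targets and bounds $\tilde a$. Section 3 gives the lower bounds for deterministic schedules, and Section 4 presents the randomized schedule. Section 5 concludes. The longer proofs are in Appendices A–C.

## 2 The symmetry condition

### 2.1 Sequential-proposal No-U-Turn samplers

Velocities are drawn from $\mathcal N(0,I)$, and $\Pi\propto e^{-H}$ denotes the extended target. Let $(x_k,v_k)$ be the state after $k$ leapfrog jumps of size $\epsilon$. Each trajectory is given an independent threshold $c\in[0,1)$ with law $\zeta$. We say that a pair $s<t$ *passes* if

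$$
(x_t-x_s)\cdot v_k>c\,\|x_t-x_s\|\,\|v_k\|\qquad\text{for both }k=s\text{ and }k=t,
$$

and that it *fails* otherwise. We call $x_t-x_s$ the chord of the pair.

The trajectory ends at the first checkpoint $n=b_j$ for which $(0,n)$ fails, and we then say that it *turns*. If the schedule has a last checkpoint $b_{j_{\max}}$, called the cap, the trajectory ends there at the latest. It is *symmetric* if

$$
(n-b_{j'},\,n)\ \text{ passes for every } j'<j. \tag{1}
$$

An iteration of spNUTS1 draws a velocity and $\Lambda\sim\mathrm{unif}(0,1)$, and builds a trajectory. If (1) is violated, the chain does not move. Otherwise the endpoint is accepted if its Hamiltonian exceeds the value at the start of the iteration by less than $-\log\Lambda$. If this last test is not met, a new trajectory starts from the endpoint, with the same speed and a uniformly random direction. At most $N$ trajectories are built.

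The algorithm spNUTS2 builds one trajectory and indexes only those states that meet the test on the Hamiltonian. Both algorithms are reversible with respect to $\bar\pi$ (Park and Atchadé, 2019, Propositions 3 and 4).

For spNUTS1 we absorb their unit number of jumps into $b_j$. We also allow schedules without a cap, and set $W=\infty$ if the cost is infinite.

### 2.2 One dimensional targets

We first record how leapfrog jumps act on a normal coordinate with standard deviation $s\ge\epsilon$. Put $\theta_s=2\arcsin(\epsilon/2s)$ and $\beta_s=\cos(\theta_s/2)$, so that

$$
\epsilon\le s\theta_s\le\pi\epsilon/3,\qquad 3/4\le\beta_s^2\le1. \tag{2}
$$

One jump maps $(a,u)=(x/s,\,v/\beta_s)$ to $(a\cos\theta_s+u\sin\theta_s,\ u\cos\theta_s-a\sin\theta_s)$. Hence, for an amplitude $r$ and a phase $\varphi$,

$$
x_k=-sr\cos(\varphi+k\theta_s),\qquad v_k=\beta_sr\sin(\varphi+k\theta_s). \tag{3}
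$$

It follows that

$$
(x_b-x_0)(v_0+v_b)=2s\beta_sr^2\sin^2(\varphi+b\theta_s/2)\,\sin(b\theta_s). \tag{4}
$$

In one dimension, the pair $(0,b)$ therefore fails whenever $\sin(b\theta_s)\le0$.

**Proposition 1.** *Let $d=1$ and $b_j=2^{j-1}$.*

*(a) For any target, a trajectory of spNUTS1 or spNUTS2 that turns at a checkpoint $j\ge2$ is not symmetric.*

*(b) Suppose that $U'$ is $L$-Lipschitz and $\epsilon^2L<2$. A symmetric trajectory of spNUTS1 that turns cannot move onto or across a critical point of $U$.*

*(c) For the target $\mathcal N(0,1)$ and $\pi2^{1-j_{\max}}\le\epsilon\le1$, the chain constructed by spNUTS1 never changes sign.*

*Proof.* In one dimension, $(s,t)$ passes exactly when $v_s$, $v_t$ and $x_t-x_s$ have the same nonzero sign. Suppose that a symmetric trajectory ends at $n=b_j$ with $j\ge2$. The pair $(0,n/2)$ passes because the trajectory continued, and $(n/2,n)$ passes by (1). Both pairs involve $v_{n/2}$, so all the signs agree and $(0,n)$ passes. This proves (a).

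For (b), only a single jump remains to be considered. We have $x_1-x_0=\epsilon h$, where

$$
h=v_0-\tfrac\epsilon2U'(x_0)=v_1+\tfrac\epsilon2U'(x_1).
$$

If $(0,1)$ fails, then $hv_k\le0$ for some $k\in\{0,1\}$, which gives $|h|\le\epsilon|U'(x_k)|/2$. If the closed interval between $x_0$ and $x_1$ contains a critical point, then $|U'(x_k)|\le L\epsilon|h|$. These inequalities force $h=0$.

In (c), some checkpoint has $b_j\theta_1\in[\pi,2\pi)$. By (4) every trajectory turns, so (b) applies to every symmetric trajectory. ∎

With the value $j_{\max}=15$ used by Park and Atchadé, part (c) covers all step sizes between $0.0002$ and $1$, all $N$, and all $\zeta$.

### 2.3 The smallest possible probability of symmetry

To separate the symmetry condition from integration error, we replace a leapfrog jump, in this subsection only, by the exact Hamiltonian flow for time $\epsilon$. Let $\tilde a$ be the probability that a trajectory started from $\Pi$ is symmetric.

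**Proposition 2.** *For every target with a globally defined flow, and every schedule with $J$ checkpoints, $\tilde a\ge2^{1-J}$. Equality holds for $\mathcal N(0,1)$ with $b_j=2^{j-1}$ and $\epsilon=\pi2^{1-J}$.*

*Proof.* Let $q_j$ be the probability of ending at or before checkpoint $j$, and let $s_j$ be the probability of ending at checkpoint $j$ and being symmetric. The state $(x_{b_j},-v_{b_j})$ has law $\Pi$, and (1) consists of the first $j-1$ tests for the trajectory started from it. These tests are therefore violated with probability $q_{j-1}$. It follows that

$$
q_j\le2q_{j-1}+s_j.
$$

Since $q_0=0$ and $q_J=1$, we obtain $1\le\sum_j2^{J-j}s_j\le2^{J-1}\tilde a$.

In the normal example every trajectory turns by time $\pi$. The argument for Proposition 1(a) gives $\tilde a=s_1$. The phase is uniform, so $s_1=\epsilon/\pi=2^{1-J}$. ∎

## 3 Deterministic schedules on ill conditioned normal targets

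From now on we consider spNUTS1 under the following assumptions:

- The target is $\mathcal N(0,\mathrm{diag}(\kappa,1,\dots,1))$, with $d\ge2$ and $\kappa\ge4$.
- The step size satisfies $0<\epsilon\le1$.
- The law $\zeta$ is the point mass at zero or $\mathrm{unif}(0,1)$, the two choices considered by Park and Atchadé.

We write $\sigma=\sqrt\kappa$ and $\theta=\theta_\sigma$. The letter $C$ denotes a positive constant that may change between occurrences. Unless stated otherwise, it depends only on $d$ and $N$.

### 3.1 Lower bounds

Long chords are nearly parallel to the first axis, so a version of the sign argument in Proposition 1 holds outside a small set of initial states.

**Proposition 3.** *Let $p$ be the stationary probability that an iteration changes the sign of the first coordinate.*

*(a) Suppose that $b_j=2^{j-1}$, with no cap or with $b_{j_{\max}}\theta\ge\pi$. Then*

$$
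p\le\frac{C\log\kappa}{\sqrt\kappa},\qquad W\ge\frac{\kappa}{C\log\kappa}.
$$

*(b) Suppose that the schedule has no cap and that $b_i\theta=\pi/2$ for some $i$. Put $R=\max(b_1,b_2/b_1,\dots,b_i/b_{i-1})$. Then*

$$
p\le\frac{CR\log\kappa}{\sqrt\kappa},\qquad W\ge\frac{b_{i+1}}{Rb_i}\cdot\frac{\kappa}{C\log\kappa}.
$$

The proof is in Appendix B. It bounds $p$ and Cost separately and uniformly in $\epsilon$. Part (a) therefore also holds when $\epsilon$ is redrawn at each iteration, independently of the state, from values satisfying the assumptions.

Part (b) says that a checkpoint at a quarter period obstructs crossings of the mode. A rapidly growing schedule weakens the bound on $p$, but it pays by overshooting to $b_{i+1}$. This gives a bound for all schedules.

**Proposition 4.** *Fix $\epsilon$ and any deterministic schedule, with or without a cap, to be used at every iteration. Then*

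$$
\limsup_{\kappa\to\infty}\frac{W\log\kappa}{\kappa}>0.
$$

*Proof.* If there is a cap, inequality (8) in Appendix A gives $\mathrm{Gap}\le Cb_{j_{\max}}^2/\kappa$, which suffices.

Otherwise, define $\kappa_i$ by $\sqrt{\kappa_i}=\epsilon/\{2\sin(\pi/4b_i)\}$. Then $\kappa_i\to\infty$, and Proposition 3(b) applies for large $i$, with a constant $R=R_i$. If the ratios $b_{j+1}/b_j$ are bounded, then $b_{i+1}/(R_ib_i)$ is bounded away from zero. If they are unbounded, then $b_{i+1}/b_i\ge R_i$ for infinitely many $i$. ∎

The schedule consisting only of $b_1=1$ gives MALA when $N=1$. It has $W\le C\kappa/\epsilon^2$ by (11) in Appendix C. Thus Proposition 4 is sharp up to the logarithm.

### 3.2 An example that is slower than MALA

**Proposition 5.** *Let $\epsilon=2\sin(\pi/2^k)$ for an integer $k\ge3$, and use the schedule of Proposition 3(a). If $\kappa$ is large enough that $2^k\theta<\pi$, then $W\ge\kappa^{3/2}/(C4^k)$.*

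*Proof.* Coordinates $2,\dots,d$ return to their initial values after $2^k$ jumps. A chord spanning a multiple of $2^k$ jumps is therefore parallel to the first axis. This applies to the first checkpoint with $b_j\theta\ge\pi$, so every trajectory turns by (4).

Suppose that a symmetric trajectory has length $n\ge2^{k+1}$. The chords of $(0,n/2)$ and $(n/2,n)$ are parallel, and both have positive inner product with $v_{n/2}$. They thus have the same direction as the chord of $(0,n)$. Then $(0,n)$ passes, which is a contradiction.

Symmetric trajectories consequently have at most $2^k$ jumps, and (8) gives $\mathrm{Gap}\le C4^k/\kappa$. Lemma 2 in Appendix A gives $\mathrm{Cost}\ge\sqrt\kappa/C$. ∎

## 4 Randomized schedules

The preceding arguments suggest three requirements for a schedule. It should contain gaps wide enough to hold a turning point that neither the earlier forward tests nor the reverse tests can see. These gaps should have random locations, so that a quarter period can fall well inside one. Finally, there should be enough checkpoints elsewhere that a missed U-turn is soon detected.

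Algorithm 1 meets these requirements by placing the checkpoints in clusters. Its random geometric offset is a familiar device in online search (Kao et al., 1996).

> **Algorithm 1.** One iteration of spNUTS1 with clustered random checkpoints
>
> 1. With probability $1/2$, take the single checkpoint $b_1=1$ and go to step 4.
> 2. Draw $S$ uniformly from $\{4,\dots,31\}$ and put $m_i=8^iS$ for $i\ge0$.
> 3. For each $i$, take as checkpoints $m_i$ and fifteen independent uniform draws from $\{m_i+1,\dots,2m_i\}$. Sort them, remove repetitions, and use no cap. Clusters may be generated as they are needed.
> 4. Run one iteration of spNUTS1 with this schedule.

The stopping rule, the symmetry condition and the acceptance test are unchanged. A trajectory of length $n$ still needs only one new density evaluation and $\mathcal O(\log n)$ U-turn tests.

**Proposition 6.** *Make the assumptions of Section 3.*

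*(a) For any schedule drawn at each iteration independently of the state, $W\ge\sqrt\kappa/C$.*

*(b) There are $C'$ and $\kappa_0$, depending only on $d$, $N$ and $\epsilon$, such that for $\kappa\ge\kappa_0$ Algorithm 1 is reversible with respect to $\bar\pi$ and satisfies*

$$
\mathrm{Gap}\ge1/C',\qquad \mathrm{Cost}\le C'\sqrt\kappa.
$$

The proof is in Appendix C.

## 5 Conclusion

For the normal targets considered here, the best worst-case order of $W$ for spNUTS1 is $\kappa$, up to a logarithm, among deterministic schedules. Among randomized schedules it is $\sqrt\kappa$. The doubling schedule loses the acceleration of HMC at every large condition number covered by its cap, and it can lose irreducibility in one dimension.

The lower bounds for deterministic schedules rely on one direction dominating the chords. They do not contradict the experiments of Park and Atchadé, which used other targets, and they do not cover a velocity covariance tuned to the target. For spNUTS2 we have proved only the one dimensional statement in Proposition 1(a). The constants in Proposition 6(b) are very large, and the practical choice of a randomized schedule remains to be studied.

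## Appendix A. Leapfrog trajectories for the normal target

We standardize each coordinate as in Section 2.2, obtaining $(a,u)\in\mathbb R^{2d}$. Let $r$ and $\varphi$ be the amplitude and phase of the first coordinate, and put

$$
\rho^2=\sum_{l\ge2}(a_l^2+u_l^2),\qquad Q=r^2+\rho^2.
$$

Both $r$ and $\rho$ are constant along a trajectory, and $3Q/8\le H\le Q/2$. The first coordinates of $x_k$ and $v_k$ are

$$
y_k=-\sigma r\cos(\varphi+k\theta),\qquad w_k=\beta_\sigma r\sin(\varphi+k\theta).
$$

By (2) and (3), the remaining coordinates satisfy

$$
\|x_t^\perp-x_s^\perp\|\le\rho\min\{2,\ (t-s)\pi\epsilon/3\},\qquad\|v_k^\perp\|\le\rho. \tag{5}
$$

Let $\gamma$ be the standard normal law of $(a,u)$. Leapfrog jumps preserve $\gamma$, and as densities in $(a,u)$,

$$
\Pi\ge(3/4)^{d/2}\gamma. \tag{6}
$$

Let $\mu$ be the law of $(a,u,c)$ under which $(a,u)\sim\mathcal N(0,(4/3)^NI)$ and $c\sim\zeta$ are independent. Under $\mu$, the phase $\varphi$ is uniform and independent of $r$, $c$ and the other coordinates.

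Let $\mathcal A$ be the set of initial states and thresholds that give a finite symmetric trajectory. On $\mathcal A$, define $\Phi(x_0,v_0,c)=(x_n,-v_n,c)$, where $n$ is the length of the trajectory.

**Lemma 1.** *The map $\Phi$ is a $\mu$-preserving involution of $\mathcal A$. In a stationary iteration, the initial state and threshold of each of the at most $N$ trajectories have a sub-probability law bounded by $C\mu$.*

*Proof.* Reversal exchanges the earlier forward tests with the tests in (1), and leaves the test of $(0,n)$ unchanged. Hence $\Phi$ is an involution that preserves $n$. For each value of $n$ it preserves volume and $Q$, so it preserves $\mu$.

Suppose that the initial density of a trajectory is at most $Ce^{-\lambda H}\le Ce^{-3\lambda Q/8}$. The density of its endpoint, restricted to symmetric trajectories, is then at most $Ce^{-3\lambda Q/8}\le Ce^{-3\lambda H/4}$. Restricting to rejected endpoints and refreshing the direction of the velocity both preserve this bound. Induction from $\lambda=1$ proves the second claim. ∎

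A trajectory changes $a_1$ by at most $r\min(2,n\theta)$. Lemma 1 and the Cauchy–Schwarz inequality give

$$
\mathrm{Gap}\le\mathcal E(a_1)\le C\int_{\mathcal A}r^2\min(2,n\theta)^2\,d\mu. \tag{7}
$$

In particular, if all symmetric trajectories have at most $b$ jumps, then

$$
\mathrm{Gap}\le Cb^2/\kappa. \tag{8}
$$

**Lemma 2.** *Suppose that $\rho\le1$, $c\le1/2$, and $|r\sin(\varphi+\tau\theta)|\ge3$ for all real $\tau\in[s,t]$. Then $(s,t)$ passes. Consequently, if the schedule has a checkpoint $b$ with $b\theta>\pi/2$, the first such checkpoint satisfies $\mathrm{Cost}\ge b/C\ge\sigma/C$.*

*Proof.* The numbers $w_s$, $w_t$ and $y_t-y_s$ have the same sign, and $|y_t-y_s|\ge3\epsilon(t-s)$. By (5), the tangent of the angle between the chord and the corresponding half of the first axis is at most $\pi/9$. For the two velocities it is at most $1/(3\beta_\sigma)$. All these angles are less than $\pi/6$, so the pair passes.

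By (6), the event $\{\rho\le1,\ c\le1/2,\ r\ge6,\ \pi/6\le\varphi\le\pi/3\}$ has probability at least $1/C$. On this event, the test at every checkpoint with $b_j\theta\le\pi/2$ passes. Finally, $\pi/(2\theta)\ge\sigma$ by (2). ∎

We say that $(s,t)$ *passes in the first coordinate* if $w_s$, $w_t$ and $y_t-y_s$ have the same nonzero sign.

We will use the following elementary bound. Suppose that $Z\ge0$ satisfies $\mathbb P(Z\le z)\le Cz$, and that $A\ge0$ is independent of $Z$. Then

$$
\mathbb E\min\Big(1,\frac{A}{\sigma Z}\Big)\le\mathbb E(1+A)\;\mathbb E\min\Big(1,\frac1{\sigma Z}\Big)\le C\,\mathbb E(1+A)\,\frac{\log\sigma}{\sigma}. \tag{9}
$$

Under $\mu$, this applies to $Z=r^2$ and to $Z=|\sin2\varphi|$.

**Lemma 3.** *Suppose that $\psi=b\theta$ lies in $[\pi/4,3\pi/2]$ modulo $2\pi$. The set on which $(0,b)$ passes, but does not pass in the first coordinate, has $\mu$-measure at most $C(\log\sigma)/\sigma$.*

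*Proof.* On this set, $(y_b-y_0)w_k\le0$ for some $k\in\{0,b\}$, while $(x_b-x_0)\cdot v_k>0$. By (5),

$$
2\sigma\beta_\sigma r^2\,|\sin(\psi/2)|\,|\sin(\varphi+\psi/2)|\,|\sin(\varphi+k\theta)|=|(y_b-y_0)w_k|\le2\rho^2.
$$

The distance from $\psi/2$ to $\pi\mathbb Z$ is at least $\pi/8$. The arguments of the last two sines differ by $\psi/2$, so one of these sines has absolute value at least $\sin(\pi/16)$. The other is therefore at most $C\rho^2/(\sigma r^2)$ in absolute value. Given $r$ and $\rho$, this has probability at most $\min\{1,C\rho^2/(\sigma r^2)\}$. The claim follows from (9). ∎

## Appendix B. Proof of Proposition 3

Let $i$ be the first index with $b_i\theta\ge\pi/2$. In both parts, $b_i\theta\in[\pi/2,\pi)$. In part (a) we put $R=2$, and we note that $i\ge2$ and $b_{i-1}\theta\in[\pi/4,\pi/2)$.

Let $E\subset\mathcal A$ be the set on which $y_0y_n<0$. By Lemma 1, $p\le C\mu(E)$. We will find a small set $B$ such that $E\subset B\cup\Phi^{-1}(B)$, up to a null set.

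**The exceptional set.** Let $B=B_1\cup B_2\cup B_3$, with the three sets defined as follows.

The set $B_1=\{|\cos\varphi|\le b_1\theta\}$ has measure at most $CR/\sigma$.

The set $B_2$ is a union of sets from Lemma 3. In part (b) we use only $b=b_i$. In part (a) we use $b_{i-1}$, $b_i$, and the first checkpoint $b_*$ with $b_*\theta\in[\pi,3\pi/2)$ modulo $2\pi$, if there is one. Thus $\mu(B_2)\le C(\log\sigma)/\sigma$.

Write $\chi=|w_0|/\|v_0\|$. The set $B_3$ is defined by

$$
c-\frac{2R\rho}{|y_0\sin\varphi|}<\chi\le c+\frac{2\rho}{|y_0|}.
$$

If $c$ is uniform, this confines $c$ to an interval of length at most $8R\rho/(\sigma r|\sin2\varphi|)$. If $c=0$, it implies $|\sin2\varphi|\le C\rho(r+\rho)/(\sigma r^2)$, because $\|v_0\|\le r+\rho$. The variables $\rho/r$ and $\rho^2$ have finite means, so (9) gives $\mu(B_3)\le CR(\log\sigma)/\sigma$ in both cases.

**A chord that passes.** Take a point of $E$ such that neither it nor its image under $\Phi$ lies in $B$. After changing all signs if necessary, we have $y_0<0<y_n$, where $n=b_j$. Since the point is outside $B_1$, we have $j\ge2$. We claim that $\varphi\in(0,\pi/2)$ and that some checkpoint $b<n$ satisfies

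$$
y_b-y_0\ge|y_0|\sin\varphi\,/R. \tag{10}
$$

Suppose first that $j\le i$. We show that the sine does not vanish on $[\varphi,\varphi+n\theta]$. If $n\theta\le\pi/2$, this holds because the cosine vanishes in the interior. Otherwise we are in part (a) with $j=i$. Both $(0,n/2)$ and $(n/2,n)$ pass, and both pass in the first coordinate because the point and its image avoid $B_2$. Hence $w_0$ and $w_n$ have the same sign. This suffices, since $n\theta<\pi$.

It follows that the sine is positive on this interval, that $\varphi\in(0,\pi/2)$, and that $n\theta>\pi/2-\varphi$. Take $b=b_{j-1}\ge n/R$. The sine is at least $\sin\varphi$ on $[\varphi,\pi/2]$, so

$$
y_b-y_0\ge\sigma r\sin\varphi\,\frac{\pi/2-\varphi}{R}\ge\frac{|y_0|\sin\varphi}{R}.
$$

Suppose next that $j>i$, and take $b=b_i$. The pair $(0,b)$ passes in the first coordinate, since the point avoids $B_2$. The sine therefore keeps its sign on an interval of length $b\theta\ge\pi/2$ starting at $\varphi$. Together with $y_0<0$, this gives $\varphi\in(0,\pi/2)$ and $y_b>0$. Thus (10) holds in this case too.

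**The final pair passes.** By (5) and (10), the chord of $(0,b)$ makes an angle of at most $2R\rho/(|y_0|\sin\varphi)$ with the positive first axis. The cosine of the angle between $v_0$ and this axis is $\chi$. Since $(0,b)$ passes, the left inequality in the definition of $B_3$ holds. The right inequality must then be false, so

$$
\chi>c+2\rho/|y_0|.
$$

Since $y_n-y_0>|y_0|$, the chord of $(0,n)$ makes an angle of at most $2\rho/|y_0|$ with the same axis. The cosine of its angle with $v_0$ therefore exceeds $c$.

The same argument applies to the reversed trajectory. It shows that $w_n>0$ and that the cosine of the angle between the chord and $v_n$ exceeds $c$. Hence $(0,n)$ passes, and it also passes in the first coordinate.

The trajectory must therefore have ended at a cap, which is possible only in part (a). By (4), $n\theta\in(0,\pi)$ modulo $2\pi$. Since $n\theta\ge\pi$, an earlier checkpoint has its phase in $[\pi,2\pi)$. Doubling modulo $2\pi$ can leave this interval only from $[\pi,3\pi/2)$, so $b_*$ exists and $b_*<n$. The pair $(0,b_*)$ passes, but by (4) it does not pass in the first coordinate. The point thus belongs to $B_2$, a contradiction.

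**The bounds.** Since $\Phi$ preserves $\mu$, we have shown that

$$
p\le C\mu(E)\le2C\mu(B)\le CR\,\frac{\log\sigma}{\sigma}.
$$

Taking $f$ to be the sign of the first coordinate gives $\mathrm{Gap}\le2p$. Lemma 2 gives $\mathrm{Cost}\ge\sigma/C$ in part (a). In part (b) it gives $\mathrm{Cost}\ge b_{i+1}/C\ge(b_{i+1}/b_i)\,\sigma/C$. The bounds on $W$ follow. ∎

## Appendix C. Proof of Proposition 6

### C.1 The lower bound

Fix a schedule. The length $n$ does not change when $(a,u)$ is multiplied by a positive number, so $n$ is independent of $Q$ under $\mu$. By (7) and (6),

$$
\mathcal E(a_1)\le C\theta\int Qn\,d\mu\le C\theta\int n\,d\gamma\,d\zeta\le C\theta\cdot\mathrm{Cost}.
$$

Averaging over the schedule and using (2) proves part (a).

In the rest of this appendix, constants may also depend on $\epsilon$, and $\kappa$ is sufficiently large.

### C.2 The cost of Algorithm 1

Call an integer $b$ *blocking* if $\sin(b\theta)\le0$ and $\sin(b\theta_1)\le0$. Summing (4) over the coordinates shows that $(0,b)$ then fails for every initial state.

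The positive integers with $\sin(b\theta_1)\le0$ form runs of length at least $q=\lfloor\pi/\theta_1\rfloor\ge3$, separated by at most $q+1$ integers. Each half period on which $\sin(b\theta)\le0$ therefore contains at least $(3/7-o(1))\pi/\theta$ blocking integers, as $\kappa\to\infty$.

If $m\theta\ge12\pi$, the interval $(m,2m]$ contains at least

$$
\frac{m\theta}{2\pi}-\frac32\ge\frac34\cdot\frac{m\theta}{2\pi}
$$

such half periods. Its proportion of blocking integers is then at least $9/56-o(1)>1/7$.

Let $m$ be the first $m_i$ with $m_i\theta\ge12\pi$, so that $m\le96\pi/\theta$. Given $S$, each cluster from this one onward independently misses the blocking integers with probability at most $(6/7)^{15}<1/10$. Hence

$$
\mathrm{Cost}\le N\Big(1+\frac{192\pi}{\theta}\sum_{k\ge0}8^k10^{-k}\Big)\le C\sigma.
$$

Almost every uncapped schedule drawn by Algorithm 1 contains a blocking checkpoint, and so acts as a schedule with a cap. Algorithm 1 is thus a mixture of the reversible kernels of Section 2.1.

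### C.3 The spectral gap of Algorithm 1

We regard $f$ as a function of the standardized position $a$, and put $g(a_1)=\mathbb E_\gamma(f\mid a_1)$. Norms are in $L^2(\gamma)$, and primes denote values at the end of a trajectory.

A symmetric first trajectory from $z$ to $z'$ is accepted with probability $\min\{1,\Pi(z')/\Pi(z)\}$. By (6) and the invariance of $\gamma$, the Dirichlet form for any fixed schedule is at least

$$
\tfrac12(3/4)^{d/2}\,\mathbb E_{\gamma\otimes\zeta}\big[\{f(a')-f(a)\}^2;\ \mathcal A\big].
$$

**Single jumps.** For the schedule consisting only of $b_1=1$, every trajectory is symmetric. Under $\gamma$, the kernel $a\mapsto a'$ has the Hermite polynomials as eigenfunctions, with eigenvalues $(\cos\theta)^{k_1}(\cos\theta_1)^{k_2+\cdots+k_d}$. Since $1-\cos\theta_s=\epsilon^2/(2s^2)$, the Dirichlet form for this schedule is at least

$$
(3/4)^{d/2}\,\frac{\epsilon^2}{2}\Big(\|f-g\|^2+\frac{\mathrm{Var}(g)}{\kappa}\Big). \tag{11}
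$$

Algorithm 1 uses this schedule with probability $1/2$, so it satisfies $\|f-g\|^2\le C\mathcal E(f)$. It remains to bound $\mathrm{Var}(g)$ uniformly in $\kappa$.

**Long trajectories.** Put

$$
a_1(t)=a_1\cos t+u_1\sin t,\qquad u_1(t)=u_1\cos t-a_1\sin t.
$$

Let $G_\psi$ be the set of $(a_1,u_1)$ such that

$$
|u_1(t)|\ge3\ \text{ on }[0,\psi/4]\cup[3\psi/4,\psi],\qquad u_1(0)u_1(\psi)<0,\qquad|a_1(\psi)-a_1|\ge1.
$$

Fix a possible value $n$ of some $m_i$, and let $\psi=n\theta$. With probability at least $1/56$, the number $n$ is a checkpoint and all earlier checkpoints are at most $n/4$.

Suppose also that $(a_1,u_1)\in G_\psi$, $\rho\le1$ and $c\le1/2$. By Lemma 2, all earlier forward tests and all tests in (1) pass. For one $k\in\{0,n\}$, we have $(x_n-x_0)\cdot v_k\le-3\sigma\beta_\sigma+2<0$. The trajectory therefore ends at $n$ and is symmetric. Consequently,

$$
\mathbb E_\gamma\big[\{f(a')-f(a)\}^2;\ G_\psi,\ \rho\le1\big]\le C\mathcal E(f).
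$$

Under $\gamma$, the positions before and after $n$ jumps are both standard normal, and $\rho$ is independent of $(a_1,u_1)$. The triangle inequality and the bound on $\|f-g\|$ now give

$$
\mathbb E_\gamma\big[\{g(a_1(\psi))-g(a_1)\}^2;\ G_\psi\big]\le C\mathcal E(f). \tag{12}
$$

Consecutive possible values of $n$ have ratio at most $5/4$. Hence (12) holds for some $\psi\in[1.4\pi,1.75\pi]$ and for some $\psi\in[0.72\pi,0.9\pi]$. We use the first value in the tails and the second in the center. Such a division is standard in proofs of Poincaré inequalities (see Bakry et al., 2008).

**The tails.** Let $\eta=\gamma(3\le u_1\le4)$, and choose $K\ge49$ such that $\gamma(|u_1|\ge K/7-4)\le\eta/4$. Take $\psi\in[1.4\pi,1.75\pi]$, $a_1\le-K$ and $u_1\in[3,4]$. Then:

- on $[0,\psi/4]$, we have $u_1(t)\ge3(\cos t+\sin t)\ge3$;
- on $[3\psi/4,\psi]$, we have $\sin t\le-1/7$, so $u_1(t)\le4-K/7\le-3$;
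- $a_1(\psi)-a_1\ge K(1-1/\sqrt2)-4\ge1$.

These points and their negatives thus lie in $G_\psi$ and satisfy $|u_1(\psi)|\ge K/7-4$. We integrate the inequality

$$
g(a_1)^2\le2\{g(a_1(\psi))-g(a_1)\}^2+2g(a_1(\psi))^2
$$

over them. Since $a_1(\psi)$ and $u_1(\psi)$ are independent standard normal variables, (12) gives

$$
\eta\,\mathbb E_\gamma[g^2;\ |a_1|\ge K]\le C\mathcal E(f)+\frac\eta2\|g\|^2. \tag{13}
$$

**The center.** Put $K'=9K+24$, and add a constant to $f$ so that $\int_{K'}^{K'+1}g(t)\,dt=0$. Inequality (13) holds for this version of $g$ as well.

Take $\psi\in[0.72\pi,0.9\pi]$, $|a_1|\le K$ and $a_1(\psi)\in[K',K'+1]$. Then $u_1\ge K'-K=8K+24$. We have $\cos t\ge1/8$ on $[0,\psi/4]$ and $\cos t\le-1/8$ on $[3\psi/4,\psi]$. Hence $u_1(t)\ge3$ on the first interval and $u_1(t)\le-3$ on the second, and these points lie in $G_\psi$.

The joint density of $(a_1,a_1(\psi))$ is bounded below on $[-K,K]\times[K',K'+1]$, uniformly over this range of $\psi$. Jensen's inequality and (12) give

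$$
\int_{-K}^Kg(s)^2\,ds\le\int_{-K}^K\int_{K'}^{K'+1}\{g(s)-g(t)\}^2\,dt\,ds\le C\mathcal E(f).
$$

Together with (13), this yields $\|g\|^2\le C\mathcal E(f)+\|g\|^2/2$. Therefore

$$
\mathrm{Var}_{\bar\pi}(f)\le\|g\|^2+\|f-g\|^2\le C\mathcal E(f),
$$

which completes the proof of part (b). ∎

## References

Apers, S., Gribling, S. and Szilágyi, D. (2024) Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps. *Journal of Machine Learning Research*, **25**.

Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008) A simple proof of the Poincaré inequality for a large class of probability measures. *Electronic Communications in Probability*, **13**, 60–66.

Balasubramanian, K. (2026) A profile-separation framework for quantitative convergence of No-U-Turn samplers. arXiv:2608.06336.

Bou-Rabee, N., Carpenter, B. and Marsden, M. (2024) GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo. arXiv:2404.15253.

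Bou-Rabee, N. and Oberdörster, S. (2024) Mixing of the No-U-Turn sampler and the geometry of Gaussian concentration. arXiv:2410.06978.

Bou-Rabee, N. and Sanz-Serna, J. M. (2017) Randomized Hamiltonian Monte Carlo. *The Annals of Applied Probability*, **27**, 2159–2194.

Durmus, A., Gruffaz, S., Kailas, M., Saksman, E. and Vihola, M. (2023) On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn samplers. arXiv:2307.03460.

Gruffaz, S., Kim, K., Guehtar, F., Duval-Decaix, H. and Trautmann, P. (2026) A theoretical comparison of No-U-Turn sampler variants: necessary and sufficient convergence conditions and mixing time analysis under Gaussian targets. arXiv:2603.18640.

Hoffman, M. D. and Gelman, A. (2014) The No-U-Turn sampler: adaptively setting path lengths in Hamiltonian Monte Carlo. *Journal of Machine Learning Research*, **15**, 1593–1623.

Kao, M.-Y., Reif, J. H. and Tate, S. R. (1996) Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. *Information and Computation*, **131**, 63–79.

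Lee, Y. T., Shen, R. and Tian, K. (2021) Lower bounds on Metropolized sampling methods for well-conditioned distributions. *Advances in Neural Information Processing Systems*, **34**.

Mackenzie, P. B. (1989) An improved hybrid Monte Carlo method. *Physics Letters B*, **226**, 369–371.

Modi, C. (2024) ATLAS: adapting trajectory lengths and step-size for Hamiltonian Monte Carlo. arXiv:2410.21587.

Nishimura, A. and Dunson, D. (2016) Variable length trajectory compressible hybrid Monte Carlo. arXiv:1604.00889.

Oberdörster, S. (2025) On accelerated mixing of the No-U-turn sampler. arXiv:2507.13259.

Park, J. and Atchadé, Y. (2019) Markov chain Monte Carlo algorithms with sequential proposals. arXiv:1907.06544.
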